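# Sharp lower bounds for the convergence factor of the AHSS iteration for saddle-point problems

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Bai's quasi-optimal parameters for the accelerated Hermitian and skew-Hermitian splitting (AHSS) iteration minimize an upper bound on the convergence factor. That bound uses the extreme eigenvalues of the (1,1)-block and the extreme singular values of the off-diagonal block. We determine the best possible lower bound from the same four numbers, for a Hermitian positive definite (1,1)-block, a full-rank off-diagonal block, a zero (2,2)-block and fixed positive parameters.

Let $\kappa$ and $\chi$ be the condition numbers of the two blocks, and let $\delta=2\sqrt\chi/(1+\chi)$. If $\kappa\delta<1$, the convergence factor is at least $\sqrt{(1-\kappa\delta)/(1+\kappa\delta)}$ for every problem and all parameters, and explicit problems of growing order approach this value. The same problems determine the supremum of the gain in asymptotic rate over the quasi-optimal parameters, which tends to $\kappa\sqrt{2\kappa-1}$ as $\chi\to\infty$. If $\kappa\delta>1$, some problem with the prescribed four numbers has a nilpotent iteration matrix. For the marker-and-cell Stokes problem with mesh size $h$, the quasi-optimal parameters give the factor $1-\Theta(h^{3/2})$, whereas the optimal factor is $1-\Theta(h)$.

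KEY WORDS: saddle-point problem; Hermitian and skew-Hermitian splitting; optimal parameters; lower bound; finite termination

## 1. INTRODUCTION

This paper concerns the linear system

$$\begin{bmatrix}B&E\\-E^*&0\end{bmatrix}\begin{bmatrix}y\\z\end{bmatrix}=\begin{bmatrix}f\\g\end{bmatrix}\equiv b,\tag{1}$$

in which $B\in\mathbb C^{p\times p}$ is Hermitian positive definite and $E\in\mathbb C^{p\times q}$ has rank $q\ge1$.

The Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [1] was applied to such systems by Benzi and Golub [2]. Its two-parameter version, AHSS, is due to Bai and Golub [3]. Optimal parameters are known when $B$ is a multiple of the identity [3–5], and through Fourier analysis for a model problem [6]. For general $B$, Bai [7] minimized an upper bound on the spectral radius and called the minimizers *quasi-optimal*. Eigenvalue inclusions and further variants of the method appear in [8–10].

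An upper bound does not tell us how much faster a particular problem could be solved with its truly optimal parameters. We answer this question exactly in terms of the data used in [7]. Denote the iteration matrix by $\mathscr L(\alpha,\beta)$ and Bai's quasi-optimal factor by $\varrho$. In the notation fixed below, every problem with $\kappa\delta\le1$ satisfies

$$\sqrt{\frac{1-\kappa\delta}{1+\kappa\delta}}\ \le\ \rho_{\rm opt}:=\inf_{\alpha,\beta>0}\rho(\mathscr L(\alpha,\beta))\ \le\ \varrho .\tag{2}$$

The left inequality and its sharpness are our main result. For $\kappa=1$ the two ends coincide with the factor found in [3]. For $\kappa>1$ we know of no earlier sharp lower bound. In particular, a suitable nonscalar $B$ gives faster asymptotic convergence than $B=I$ with the same $E$. For $\kappa\delta>1$ we show that $\rho_{\rm opt}$ can be zero.

Our starting point is the quadratic eigenvalue problem of [7, Lemma 3.1]. The examples combine two classical ideas: the symmetric factorization of a matrix polynomial [11], and the gap between the spectrum and the numerical range of a weighted shift [12]. The nearest extremal problem known to us is the optimal damping problem of Freitas and Lancaster [13], which does not prescribe the condition number of the damping.

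Section 2 recalls the iteration and Bai's parameters. Section 3 proves (2) and its sharpness. Section 4 treats finite termination, Section 5 treats the Stokes test problem of [7], and Section 6 concludes.

Throughout, $\eta_{\min},\eta_{\max}$ are the *exact* extreme eigenvalues of $B$, and $\mu_{\min},\mu_{\max}$ are the *exact* extreme singular values of $E$. We call these four numbers the *data* of the problem, and put

$$\kappa=\frac{\eta_{\max}}{\eta_{\min}},\qquad \chi=\frac{\mu_{\max}}{\mu_{\min}},\qquad \tau=\frac{\chi-1}{\chi+1},\qquad \delta=\sqrt{1-\tau^2}=\frac{2\sqrt\chi}{1+\chi}.$$

The function $\omega(t)=\sqrt{(1-t)/(1+t)}$ decreases from 1 to 0 on $[0,1]$. The symbols $\preceq$ and $\prec$ denote the usual order of Hermitian matrices.

## 2. THE AHSS ITERATION AND ITS QUASI-OPTIMAL PARAMETERS

For $\alpha,\beta>0$, let

$$\Lambda=\begin{bmatrix}\alpha I&0\\0&\beta I\end{bmatrix},\qquad H=\begin{bmatrix}B&0\\0&0\end{bmatrix},\qquad S=\begin{bmatrix}0&E\\-E^*&0\end{bmatrix}.$$

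One AHSS step consists of the two solves

$$(\Lambda+H)x^{(k+1/2)}=(\Lambda-S)x^{(k)}+b,\qquad(\Lambda+S)x^{(k+1)}=(\Lambda-H)x^{(k+1/2)}+b.$$

HSS is the case $\alpha=\beta$. The iteration matrix

$$\mathscr L=\mathscr L(\alpha,\beta)=(\Lambda+S)^{-1}(\Lambda-H)(\Lambda+H)^{-1}(\Lambda-S)$$

always satisfies $\rho(\mathscr L)<1$; see [7, Theorem 2.1]. Define

$$D=\frac1\alpha B,\qquad G=(\alpha\beta I-EE^*)(\alpha\beta I+EE^*)^{-1},$$

$$Q(\lambda)=\lambda^2(I+D)-2\lambda G+(I-D).$$

We need the following form of [7, Lemma 3.1], which keeps track of multiplicities.

**Lemma 2.1**

For all $\lambda\in\mathbb C$,

$$\det Q(\lambda)=\det(I+D)\,(\lambda-1)^{p-q}\det(\lambda I-\mathscr L).$$

*Proof*

Put $K=E/\sqrt{\alpha\beta}$, $\widehat S=\Lambda^{-1/2}S\Lambda^{-1/2}$ and $R=(I+D)^{-1}(I-D)$. Then

$$\Lambda^{1/2}\mathscr L\Lambda^{-1/2}=(I+\widehat S)^{-1}\operatorname{diag}(R,I)(I-\widehat S),\tag{3}$$

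and $\det(I+\widehat S)=\det(I+KK^*)$. Hence $\det(I+D)\det(I+KK^*)\det(\lambda I-\mathscr L)$ equals

$$\det\begin{bmatrix}\lambda(I+D)-(I-D)&[\lambda(I+D)+(I-D)]K\\-(\lambda+1)K^*&(\lambda-1)I\end{bmatrix}.$$

For $\lambda\ne1$, the Schur complement of the (2,2)-block is $(\lambda-1)^{-1}Q(\lambda)(I+KK^*)$. The identity follows. □

Three facts will be used repeatedly.

**(F₁)** The matrix $G$ is the identity on $\ker E^*$. On $\operatorname{range}E$ its eigenvalues are

$$g_j=\frac{\alpha\beta-\mu_j^2}{\alpha\beta+\mu_j^2}\in(-1,1),$$

where the $\mu_j$ are the singular values of $E$. Their extremes are $g_{\min}=-\tau$ and $g_{\max}=\tau$ when $\alpha\beta=\mu_{\min}\mu_{\max}$. Each $g_j$ increases with $\alpha\beta$, so $\max_j|g_j|\ge\tau$ for all parameters.

**(F₂)** Given $\alpha$ and $\beta$, any $D\succ0$ and any Hermitian $G\ne I$ with spectrum in $(-1,1]$ come from a problem (1). Take $B=\alpha D$, and let $E$ have the columns $\sqrt{\alpha\beta(1-g_j)/(1+g_j)}\,v_j$, where the $v_j$ are orthonormal eigenvectors for the eigenvalues $g_j<1$ of $G$. Then

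$$\chi^2=\frac{(1+g_{\max})(1-g_{\min})}{(1-g_{\max})(1+g_{\min})}.\tag{4}$$

**(F₃)** Suppose that $Q(\lambda)y=0$, with $\|y\|_2=1$ and $\lambda$ nonreal. Then $\lambda$ and $\bar\lambda$ are the roots of the real quadratic $y^*Q(\cdot)y$. Therefore $|\lambda|^2=(1-d)/(1+d)$, where $d=y^*Dy$.

To state Bai's result, let $\xi$ be the larger root of

$$\xi^2-(2-\tau^2/\kappa)\xi+\delta^2=0.\tag{5}$$

This is the constant æ$_o$ of [7]. The left side of (5) is nonpositive at 1, so $\xi\ge1$.

**Theorem 2.1** (Bai [7, Theorem 3.1])

Let

$$\hat a=\frac{\delta}{\sqrt{\kappa\xi}},\qquad\hat\alpha=\frac{\eta_{\min}}{\hat a},\qquad\hat\beta=\frac{\mu_{\min}\mu_{\max}}{\hat\alpha}.$$

Then $\rho(\mathscr L(\hat\alpha,\hat\beta))\le\varrho:=\omega(\hat a)$.

The derivation in [7] does not discuss Rayleigh quotients of $EE^*$ in $(0,\mu_{\min}^2)$, which occur when $p>q$. Appendix A therefore contains a short verification.

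## 3. THE BEST POSSIBLE CONVERGENCE FACTOR

The lower bound comes from two obstructions, one for small $\alpha$ and one for large $\alpha$.

We begin with a comparison. If $0<t<1$ and $r=\omega(t)$, then $1+r^2-(1-r^2)t=2r\sqrt{1-t^2}$. Consequently,

$$D\succeq tI\quad\Longrightarrow\quad Q(\pm r)\preceq2r\left(\sqrt{1-t^2}\,I\mp G\right).\tag{6}$$

**Lemma 3.1**

If $\alpha\le\eta_{\min}/\delta$, then $\rho(\mathscr L(\alpha,\beta))\ge\omega(\delta)$ for every $\beta>0$.

*Proof*

We may assume $\delta<1$. With $r=\omega(\delta)$, relation (6) gives $Q(\pm r)\preceq2r(\tau I\mp G)$. By (F₁), one of the following cases occurs.

If $g_{\min}\le-\tau$, then $Q(-r)$ has a nonpositive eigenvalue, whereas $Q(-1)=2(I+G)\succ0$. By continuity, $Q$ is singular somewhere in $(-1,-r]$.

If $g_{\max}\ge\tau$, then $Q(r)$ has at least $p-q+1$ nonpositive eigenvalues, whereas $Q(1)=2(I-G)$ has exactly $p-q$. Thus the $(p-q+1)$th smallest eigenvalue of $Q(\lambda)$ vanishes somewhere in $[r,1)$.

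In both cases Lemma 2.1 gives the required eigenvalue of $\mathscr L$. □

**Lemma 3.2**

If $\alpha>\eta_{\max}$, then $\rho(\mathscr L(\alpha,\beta))\ge\omega(\eta_{\max}/\alpha)$ for every $\beta>0$.

*Proof*

Let $r=\omega(\eta_{\max}/\alpha)$ and write $Q(r\zeta)=\zeta^2A_2-2\zeta A_1+A_0$, where

$$A_2=r^2(I+D),\qquad A_1=rG,\qquad A_0=I-D.$$

The choice of $r$ gives $A_0\succeq A_2\succ0$.

Suppose that $\rho(\mathscr L)<r$. By Lemma 2.1, the companion matrix of the recurrence

$$A_2y_{k+1}-2A_1y_k+A_0y_{k-1}=0$$

has at least $p+q$ eigenvalues in the open unit disk, counted with multiplicity. The initial pairs $(y_0,y_1)$ for which $y_k\to0$ therefore form a space of dimension greater than $p$. This space contains a pair with $y_0=0$ and $y_1\ne0$.

Put $M_\pm=(A_0\pm A_2)/2$, so that $M_+\succ0$ and $M_-\succeq0$. The recurrence becomes

$$M_+(y_{k+1}+y_{k-1})-2A_1y_k=M_-(y_{k+1}-y_{k-1}).\tag{7}$$

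As in the energy method for two-step difference schemes, define

$$\mathcal E_k=y_{k+1}^*M_+y_{k+1}+y_k^*M_+y_k-2\operatorname{Re}(y_{k+1}^*A_1y_k).$$

Multiplying (7) by $(y_{k+1}-y_{k-1})^*$ and taking real parts gives

$$\mathcal E_k-\mathcal E_{k-1}=(y_{k+1}-y_{k-1})^*M_-(y_{k+1}-y_{k-1})\ge0.$$

Hence $\mathcal E_k\ge\mathcal E_0=y_1^*M_+y_1>0$ for all $k$. This contradicts $y_k\to0$. □

**Theorem 3.1**

Suppose that the data of problem (1) satisfy $\kappa\delta\le1$. Then, for all $\alpha,\beta>0$,

$$\rho(\mathscr L(\alpha,\beta))\ge\omega(\kappa\delta)=\sqrt{\frac{\chi+1-2\kappa\sqrt\chi}{\chi+1+2\kappa\sqrt\chi}}.$$

The inequality is strict if $\kappa>1$.

*Proof*

If $\alpha\le\eta_{\min}/\delta$, Lemma 3.1 gives the bound $\omega(\delta)$. This is at least $\omega(\kappa\delta)$, and is larger when $\kappa>1$. Otherwise $\eta_{\max}/\alpha<\kappa\delta\le1$, and Lemma 3.2 gives a bound larger than $\omega(\kappa\delta)$. □

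Lemma 3.1 involves only the smallest eigenvalue of $B$, and Lemma 3.2 only the largest. We now construct problems that come close to both limits at once.

Let $n\ge2$ and $d_1,\dots,d_n\in(0,1]$. Define a weighted cyclic shift by $We_j=\omega(d_j)e_{j+1}$, with indices taken modulo $n$. Set

$$D=\operatorname{diag}(d_j),\qquad X=(I+D)^{1/2},\qquad G=\tfrac12X(W+W^{\rm T})X.\tag{8}$$

The link from $j$ to $j+1$ contributes $\frac12\sqrt{(1-d_j)(1+d_{j+1})}$ to the entries $(j,j+1)$ and $(j+1,j)$ of $G$.

**Lemma 3.3**

The matrices (8) have the following properties.

(i) $\|G\|_2<1$, and the problem associated with them by (F₂) satisfies

$$\det(\lambda I-\mathscr L)=\Big(\lambda^n-\prod_{j=1}^n\omega(d_j)\Big)^2.$$

(ii) If $n$ is even or $d_n=1$, then $g_{\max}=-g_{\min}=\|G\|_2$.

(iii) If $d_1=\dots=d_m=a=\min_jd_j<1$ and $m<n$, then

$$\sqrt{1-a^2}\,\cos\frac\pi{m+1}\le\|G\|_2\le\sqrt{1-a^2}.$$

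*Proof*

Since $XW^{\rm T}WX=I-D$, we have

$$Q(\lambda)=X(\lambda I-W^{\rm T})(\lambda I-W)X.\tag{9}$$

As $\|W\|_2<1$, this gives $2(I\mp G)=Q(\pm1)\succ0$. Thus $\|G\|_2<1$ and $p=q=n$. Taking determinants in (9) and using Lemma 2.1 proves (i).

Under either hypothesis of (ii), $\operatorname{diag}((-1)^j)$ anticommutes with $G$. The spectrum of $G$ is therefore symmetric about zero.

In (iii), the leading submatrix of $G$ of order $m$ is tridiagonal Toeplitz, with zero diagonal and off-diagonal entries $\frac12\sqrt{1-a^2}$. Its norm is the stated lower bound. By (9), $Q(\lambda)\succeq0$ for real $\lambda$. Together with (6) for $t=a$, this gives the upper bound. □

The convergence factor is thus the geometric mean of all the weights. In contrast, the condition number of $E$ is nearly determined by one long run of the smallest $d_j$, even if that run occupies a small fraction of the cycle.

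**Theorem 3.2**

Prescribe any data with $\kappa>1$ and $\kappa\delta\le1$, and let $\varepsilon>0$. There is a real problem (1) with exactly these data such that

$$\rho_{\rm opt}<\omega(\kappa\delta)+\varepsilon\qquad\text{and}\qquad\rho(\mathscr L(\hat\alpha,\hat\beta))>\varrho-\varepsilon.$$

Its block $B$ is diagonal and has only two distinct eigenvalues.

*Proof*

Fix an even integer $\ell\ge2$ so large that

$$\omega(\delta)^{1/\ell}\,\omega(\kappa\delta)^{1-1/\ell}<\omega(\kappa\delta)+\varepsilon.\tag{10}$$

For $m$ large enough that $\cos(\pi/(m+1))>\tau$, put

$$n=\ell m,\qquad a_m=\Big(1-\frac{\tau^2}{\cos^2(\pi/(m+1))}\Big)^{1/2}.$$

For $a\in[a_m,\delta]$, use (8) with $d_j=a$ for $j\le m$ and $d_j=\kappa a$ for $j>m$. By Lemma 3.3(iii), $\|G\|_2\ge\tau$ at $a=a_m$, and $\|G\|_2\le\tau$ at $a=\delta$. By continuity we can choose $a$ so that $\|G\|_2=\tau$.

Apply (F₂) with $\alpha=\eta_{\min}/a$ and $\beta=\mu_{\min}\mu_{\max}/\alpha$. By Lemma 3.3(ii), the resulting problem has exactly the prescribed data. By Lemma 3.3(i),

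$$\rho(\mathscr L(\alpha,\beta))=\omega(a)^{1/\ell}\,\omega(\kappa a)^{1-1/\ell}.$$

As $m\to\infty$ we have $a\to\delta$, so (10) gives the first assertion for large $m$. The second follows, also for large $m$, from Lemma A1 in the appendix. □

The examples have $p=q$, but any value of $p-q$ can be obtained. Append zero rows to $E$ and diagonal entries $\eta_{\max}$ to $B$. At the parameters used in the proof, this adds only the eigenvalue $\omega(\kappa a)^2$, which does not increase the spectral radius.

Since $-\ln\omega(t)=\operatorname{artanh}t$, Theorems 2.1, 3.1 and 3.2 determine how much can be gained in the asymptotic rate $-\ln\rho$.

**Corollary 3.1**

For prescribed data with $\kappa\delta<1$,

$$\sup\frac{\ln\rho_{\rm opt}}{\ln\rho(\mathscr L(\hat\alpha,\hat\beta))}=\frac{\operatorname{artanh}(\kappa\delta)}{\operatorname{artanh}\left(\delta/\sqrt{\kappa\xi}\right)},$$

where the supremum is over problems (1) of all orders with these data. For fixed $\kappa$, the right side tends to $\kappa\sqrt{2\kappa-1}$ as $\chi\to\infty$.

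The limit follows from $\delta\to0$ and $\xi\to2-1/\kappa$.

We remark that Theorem 3.1, as a bound in terms of $\kappa$ and $\chi$, is also sharp for HSS. Indeed, replacing $E$ by $\sqrt{\alpha/\beta}\,E$ and $\beta$ by $\alpha$ leaves $D$, $G$, $\kappa$ and $\chi$ unchanged.

## 4. FINITE TERMINATION

The bound in Theorem 3.1 reaches zero at $\kappa\delta=1$. Beyond this threshold the value zero is attained.

**Theorem 4.1**

For prescribed data, the following statements are equivalent.

(i) Some problem (1) with exactly these data has a nilpotent $\mathscr L(\alpha,\beta)$ for some $\alpha,\beta>0$.

(ii) Either $\kappa\delta>1$, or $\kappa=\chi=1$.

*Proof*

If (ii) fails, Theorem 3.1 gives $\rho(\mathscr L)>0$. If $\kappa=\chi=1$, take $p=q=1$, $D=1$ and $G=0$.

Now let $\kappa\delta>1$. Put $a=1/\kappa$ and $\alpha=\eta_{\max}$, so that $\tau<\sqrt{1-a^2}$. We use two kinds of blocks. Each has a nilpotent iteration matrix, and in each the spectrum of $D$ lies in $[a,1]$.

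*Type I.* Use (8) with $d_1=\dots=d_{n-1}=t\in[a,1]$ and $d_n=1$. The iteration matrix is nilpotent by Lemma 3.3(i). We have $G=0$ at $t=1$, and $\|G\|_2\ge\sqrt{1-a^2}\cos(\pi/n)$ at $t=a$. Suitable $n$ and $t$ therefore give $(g_{\min},g_{\max})=(-\gamma,\gamma)$ for any $\gamma\in[0,\sqrt{1-a^2})$.

*Type II.* For $t\in[a,1]$, take

$$D=\begin{bmatrix}t&0\\0&1\end{bmatrix},\qquad G=\begin{bmatrix}(1+t)/2&\sqrt{(1-t)/2}\\\sqrt{(1-t)/2}&0\end{bmatrix}.$$

The eigenvalues of $G$ are $1$ and $-(1-t)/2$, so $p=2$ and $q=1$. Also $\det Q(\lambda)=2(1+t)\lambda^3(\lambda-1)$, so the iteration matrix is nilpotent.

Let $c=(1-a)/2$, which is less than $\sqrt{1-a^2}$. Form the direct sum of the Type II block with $t=a$ and one further block. The first summand ensures that the extreme eigenvalues of $B$ are $\eta_{\min}$ and $\eta_{\max}$. By choosing the second summand, we can make $(g_{\min},g_{\max})$ equal to

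- $(-c,\gamma)$ for any $\gamma\in[-c,c]$, or
- $(-\gamma,\gamma)$ for any $\gamma\in[c,\sqrt{1-a^2})$.

By (4), the condition number of $E$ then takes every value in

$$\left[1,\ \frac{1+\sqrt{1-a^2}}{1-\sqrt{1-a^2}}\right).$$

This interval contains $\chi=(1+\tau)/(1-\tau)$. Finally, choose $\beta$ in (F₂) so that the smallest singular value of $E$ is $\mu_{\min}$. □

A small instance can be checked by hand:

$$B=\begin{bmatrix}1&0\\0&2\end{bmatrix},\qquad E=\begin{bmatrix}1&3\\1&-3\end{bmatrix},\qquad\alpha=2,\quad\beta=3.$$

Here $G$ has zero diagonal and off-diagonal entries $1/2$, and $\det Q(\lambda)=3\lambda^4$. Thus $\mathscr L(2,3)^4=0$, although the quasi-optimal factor is $\varrho\approx0.548$.

A small spectral radius cannot remove an initial phase of order $\sqrt\chi$ steps. We measure errors in the norm $\|x\|_\star=\|\Lambda^{-1/2}(\Lambda+S)x\|_2$, in which the iteration is nonexpansive.

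**Theorem 4.2**

For every problem (1), all $\alpha,\beta>0$ and all $k\ge1$, the following hold.

(i) $\|\mathscr L^k\|_\star\ge1-2k/\sqrt{\chi+1}$.

(ii) If $\mathscr L^k=0$, then $\chi\le\cot^2(\pi/(2k))$. In particular, $k>\frac\pi2\sqrt\chi$.

Conversely, if $k\ge4$ is even and $1\le\chi<\cot^2(\pi/(2k))$, then $\mathscr L^k=0$ for some problem with this $\chi$ and some parameters. In this converse, $\kappa$ is not prescribed.

*Proof*

By (3), $\mathscr L$ acting in the norm $\|\cdot\|_\star$ is isometrically equivalent to the Euclidean contraction

$$T=\operatorname{diag}(R,I)\,U,\qquad U=(I-\widehat S)(I+\widehat S)^{-1}.$$

The matrix $U$ is unitary, and its (2,2)-block $(I-K^*K)(I+K^*K)^{-1}$ has the eigenvalues $g_j$. Choose a unit eigenvector $z$ of this block whose eigenvalue $g$ satisfies $|g|\ge\tau$. For $x=(0,z)$ and $x'=U^*x$, we have

$$Tx'=x,\qquad x^*Tx=x'^*x=g.$$

Choose $s=\pm1$ with $sg=|g|$. Then $\|sTx'-x'\|_2^2=2-2|g|\le4/(\chi+1)$. Telescoping gives $\|(sT)^kx'-x'\|_2\le2k/\sqrt{\chi+1}$, which proves (i).

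Haagerup and de la Harpe [14] proved that a contraction whose $j$th power vanishes has numerical radius at most $\cos(\pi/(j+1))$. If $T^k=0$, then $k\ge2$, and the restriction of $T$ to $\operatorname{range}T$ has vanishing $(k-1)$th power. This range contains $x$. Hence $\tau\le\cos(\pi/k)$, which is (ii).

For the converse, take a Type I block with $n=k/2$ and allow any $t\in(0,1]$. Its iteration matrix is nilpotent and of size $k$. At $t=1$ we have $G=0$. As $t\to0$, $G$ tends to the tridiagonal matrix with zero diagonal and off-diagonal entries $\frac12,\dots,\frac12,\frac1{\sqrt2}$. The eigenvalues of this matrix are the zeros of the $n$th Chebyshev polynomial of the first kind, so its norm is $\cos(\pi/k)>\tau$. Some $t$ therefore gives $\|G\|_2=\tau$. □

## 5. THE STOKES PROBLEM

The first test problem in [7] is the Stokes problem on the unit square with Dirichlet boundary conditions, discretized by the marker-and-cell scheme with mesh size $h$. For small $h$ it has $\kappa\delta>1$, so its data alone give no positive lower bound. Its additional structure does.

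Let $B=-\Delta_h$, and let $E=\nabla_h$ act on pressures of mean zero, represented in an orthonormal basis. Both are scaled as difference quotients. All constants below are independent of $h$. We use four standard properties.

- **(S₁)** $\eta_{\min}=\Theta(1)$ and $\eta_{\max}=\Theta(h^{-2})$. The $q$th smallest eigenvalue $\eta_q$ of $B$ tends to infinity as $h\to0$.
- **(S₂)** $\mu_{\min}=\Theta(1)$ and $\mu_{\max}=\Theta(h^{-1})$.
- **(S₃)** $\sigma_1I\preceq E^*B^{-1}E\preceq\sigma_2I$, with constants $\sigma_1,\sigma_2>0$.
- **(S₄)** There is a unit vector $y_0\in\ker E^*$ with $\eta_0:=y_0^*By_0=O(1)$.

The first two follow from the trigonometric eigenvalues of the five-point Laplacians $B$ and $E^*E$. The third expresses boundedness of the divergence and the discrete inf-sup condition [15]. For the fourth, normalize the discrete curl of a fixed nonzero smooth stream function with compact support.

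**Theorem 5.1**

For this problem, and for any family of problems (1) satisfying (S₁)–(S₄), the following hold as $h\to0$.

(i) $1-\rho(\mathscr L(\hat\alpha,\hat\beta))=\Theta(h^{3/2})$.

(ii) $1-\rho_{\rm opt}=\Theta(h)$, and HSS with $\alpha=\beta=1/h$ attains this order.

*Proof*

Substitute $\lambda=(1-u)/(1+u)$. By Lemma 2.1, the real eigenvalues of $\mathscr L$ correspond to the values $u>0$ at which

$$P(u):=\tfrac14(1+u)^2Q(\lambda)=u^2(I-F)-\frac u\alpha B+F$$

is singular, where $F=E(\alpha\beta I+E^*E)^{-1}E^*$. For such an eigenvalue, $1-|\lambda|=2\min\{1,u\}/(1+u)$.

The space $\mathcal Y=\operatorname{range}(B^{-1}E)$ has dimension $q$ and is $B$-orthogonal to $\ker E^*$. By (S₃),

$$y^*Fy\ge\frac{\sigma_1}{\alpha\beta+\mu_{\max}^2}\,y^*By\qquad(y\in\mathcal Y).\tag{11}$$

First take $\alpha=\beta=1/h$. By (F₃), nonreal eigenvalues have modulus at most $\omega(h\eta_{\min})$. The matrix $I-F$ is uniformly positive definite, so $P(u)\succ0$ for $u\ge C/h$ with $C$ large. For $0<u\le ch$ with $c$ small, $P(u)$ is negative definite on $\ker E^*$ and, by (11), positive definite on $\mathcal Y$. It is then nonsingular. Hence $1-\rho(\mathscr L(1/h,1/h))$ is at least a positive constant times $h$.

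Now let $\alpha,\beta$ be arbitrary. We distinguish three cases, using constants $C_0,c_0>0$ that are fixed in the first case.

(a) *Suppose that $\alpha\ge C_0/h$ and $\beta\le c_0\alpha$.* Put $u=2\eta_0/\alpha$. For $y=y_1+ty_0$ with $y_1\in\mathcal Y$, we have $\|y\|_2^2\ge|t|^2/2-\|y_1\|_2^2$. Using $Fy_0=0$, $y_0^*By_1=0$ and (11), we find that the terms in $|t|^2$ cancel, leaving

$$y^*P(u)y\ge\left[\frac{(1-u^2)\sigma_1}{\alpha\beta+\mu_{\max}^2}-\frac{2\eta_0+4\eta_0^2/\eta_{\min}}{\alpha^2}\right]y_1^*By_1.$$

Fix $C_0$ large and $c_0$ small enough that the bracket is nonnegative. The $(q+1)$th largest eigenvalue of $P(u)$ is then nonnegative. For small $v>0$, the corresponding eigenvalue of $P(v)$ is negative, because $P(v)$ is negative definite on $\ker E^*$. Thus $P$ is singular somewhere in $(0,u]$, and $1-\rho(\mathscr L)=O(1/\alpha)$.

(b) *Suppose that $\alpha\ge C_0/h$ and $\beta>c_0\alpha$.* Put $u=2\sigma_2/\beta$. By (S₃), $F\preceq EE^*/(\alpha\beta)\preceq\sigma_2B/(\alpha\beta)$, so

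$$P(u)\preceq u\Big(uI-\frac1{2\alpha}B\Big).$$

For small $h$, (S₁) gives $2\alpha u\le4\sigma_2/c_0\le\eta_q$. The $q$th largest eigenvalue of $P(u)$ is therefore nonpositive, whereas that of $P(0)=F$ is positive. Again $P$ is singular somewhere in $(0,u]$, and $1-\rho(\mathscr L)=O(1/\alpha)$.

(c) *Suppose that $\alpha<C_0/h$.* Put $u=\eta_{\max}/\alpha$, which is at least a positive constant times $1/h$. For small $h$, a unit eigenvector $y$ of $B$ belonging to $\eta_{\max}$ satisfies

$$y^*P(u)y=(1-u^2)\,y^*Fy\le0.$$

Since $P(v)\succ0$ for large $v$, $P$ is singular somewhere in $[u,\infty)$. Hence $1-\rho(\mathscr L)=O(h)$.

All three cases give $1-\rho(\mathscr L)=O(h)$ uniformly in the parameters, which completes (ii).

Finally, $\hat a=\Theta(h^{3/2})$ and $\hat\alpha=\Theta(h^{-3/2})$, because $1\le\xi\le2$. Cases (a) and (b) give the upper estimate in (i), and Theorem 2.1 gives the lower one. □

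On this problem, therefore, AHSS with quasi-optimal parameters is asymptotically slower than well-tuned HSS by a factor of order $h^{-1/2}$. In the stated scaling, the second parameter improves the optimal HSS rate by at most a constant factor.

## 6. CONCLUSION

Over all problems (1) with given data, the infimum of the optimal AHSS convergence factor is $\omega(\min\{\kappa\delta,1\})$. When $\kappa\delta<1$, this yields the exact limit on the improvement of the quasi-optimal parameters. When $\kappa\delta>1$, finite termination is possible, and the Stokes problem shows that an unbounded gain also occurs in a standard application.

The examples of Section 3 establish sharpness and are not meant to be typical. Their order grows, their block $E$ is generally dense, and their best parameters require fine tuning. The sharp lower bound for prescribed data and prescribed order, and its extension to a nonzero (2,2)-block, are not determined here.

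## APPENDIX A

*Verification of Theorem 2.1*

Equation (5) and the inequality $\kappa\hat a^2\le1$ give $1-\kappa\hat a^2=\tau\sqrt{1-\hat a^2}$. Hence $\varrho$ is a root of

$$\phi(t)=(1+\kappa\hat a)t^2-2\tau t+(1-\kappa\hat a).$$

The product of the roots is at most $\varrho^2$, so $\phi(t)>0$ for $t>\varrho$. This also holds when $\varrho=0$, since then $\phi(t)=2t^2$.

At $(\hat\alpha,\hat\beta)$ we have $\hat aI\preceq D\preceq\kappa\hat aI$ and $|g_j|\le\tau$. Nonreal eigenvalues have modulus at most $\varrho$ by (F₃).

Let $\lambda$ be real with $\varrho<|\lambda|<1$. If $\lambda<0$, then $Q(\lambda)\succeq\phi(|\lambda|)I\succ0$. If $\lambda>0$, the same estimate holds on $\operatorname{range}E$, while for unit vectors $y\in\ker E^*$,

$$y^*Q(\lambda)y\le(1+\hat a)(\lambda-1)(\lambda-\varrho^2)<0.$$

In both cases $Q(\lambda)$ is nonsingular. □

**Lemma A1**

For the problems constructed in the proof of Theorem 3.2, with $\ell$ fixed,

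$$\liminf_{m\to\infty}\rho(\mathscr L(\hat\alpha,\hat\beta))\ge\varrho.$$

*Proof*

Since $\hat\alpha\hat\beta=\alpha\beta$, passing to the quasi-optimal parameters leaves $G$ unchanged. It replaces $D$ by a diagonal matrix $\widehat D$ with entries $\hat a$ on the first $m$ sites and $\kappa\hat a$ on the others. By Lemma 2.1, $\mathscr L(\hat\alpha,\hat\beta)$ has the same characteristic polynomial as

$$\mathcal C=\begin{bmatrix}2(I+\widehat D)^{-1}G&-(I+\widehat D)^{-1}(I-\widehat D)\\I&0\end{bmatrix}.$$

Fix $k$. The two diagonal entries of $\mathcal C^k$ belonging to a site depend only on the coefficients within cyclic distance $k$ of that site. For all but $O(k)$ sites, these coefficients are constant, with $(d,\hat d)=(a,\hat a)$ or $(\kappa a,\kappa\hat a)$. The Fourier transform of the corresponding doubly infinite block Toeplitz matrix shows that the two entries sum to

$$\frac1\pi\int_0^\pi\big(\lambda_+(\theta)^k+\lambda_-(\theta)^k\big)\,d\theta,$$

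where $\lambda_\pm(\theta)$ are the roots of

$$(1+\hat d)\lambda^2-2\lambda\sqrt{1-d^2}\cos\theta+(1-\hat d)=0.$$

Let $m\to\infty$, so that $a\to\delta$. Because $\kappa>1$, we have $\hat a<\delta$, and thus $\hat d<d$ in the limit on both parts of the cycle. The roots are then

$$\lambda_\pm=\omega(\hat d)e^{\pm i\psi},\qquad\cos\psi=\sqrt{\frac{1-d^2}{1-\hat d^2}}\,\cos\theta.$$

It follows that

$$\lim_{m\to\infty}\frac{\operatorname{tr}\mathcal C^k}{2n}=\frac1\ell\,\varrho^kc_k+\Big(1-\frac1\ell\Big)\omega(\kappa\hat a)^kc_k',\tag{A1}$$

where $c_k$ and $c_k'$ are the averages of $\cos k\psi$ over $\theta$ for the two parts. In particular, $|c_k|,|c_k'|\le1$.

The $c_k$ are the Fourier coefficients of a symmetric probability measure on the unit circle. This measure vanishes on an arc around $\psi=0$, because $\hat d<d$. If the $c_k$ decayed geometrically, the measure would have a real-analytic density vanishing on an arc, and so would be zero. Hence $\limsup_k|c_k|^{1/k}=1$.

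Let $r$ be the lower limit in the statement. Since $|\operatorname{tr}\mathcal C^k|\le2n\,\rho(\mathcal C)^k$, the right side of (A1) has modulus at most $r^k$ for every $k$. As $\omega(\kappa\hat a)<\varrho$, taking $k$th roots and the upper limit gives $r\ge\varrho$. □
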